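\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dq}{\,d\langle Y\rangle}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}

\title{\bfseries What a Support Is Worth:\\ Log-Optimal Trading of Skew
Diffusions\\ under a Small Spread}
\author{Claude}
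\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price that is pushed by local time at support and resistance levels admits
arbitrage. We determine how much of it survives a small bid--ask spread
$\eps$, for a logarithmic investor who can sell short and borrow at zero
interest. Let the price be a one-dimensional semimartingale diffusion, traded
while it stays in a compact part of its open state interval. Then $\eps$ times
the maximal expected log-wealth converges to a weighted sum of the expected
local times at the skew levels. The weight is an explicit function of the
skewness, cubic near zero. The limit is attained by entering exactly at the
levels and leaving through ladders of take-profit and stop-loss orders. For an
arbitrary scale function, with no semimartingale assumption, we bound the value
from above and below by a single packing functional, up to universal constants
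and a fixed rescaling of the spread. This gives the order
$\eps^{-(1-D)/(1+D)}$ when the upward push is spread over an Ahlfors regular
set of dimension $D\in(0,1)$, and $\eps^{-2/3}$ for a diffusion in a Brownian
potential.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Maeda~\cite{MaedaEntry,MaedaExit} models support and resistance by the
geometric multi-skew Brownian motion
\begin{equation}
dS_t=\mu S_t\,dt+\sigma S_t\,dW_t+\sum_{i=1}^n\beta_i\,d\ell^{z_i}_t,
\qquad 0<|\beta_i|<1,
\label{eq:gmsbm}
\end{equation}
where $\ell^z$ is the symmetric local time of $S$ at $z$. He proves that an
investor who makes one round trip with one share buys only at supports, the
levels with $\beta_i>0$. That settles where to buy. It does not say how much
the knowledge of a level is worth to someone who trades repeatedly and chooses
the size of each trade.

Without frictions there is no finite answer. Holding shares only while the
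price sits at a support collects the push at no risk and on any scale
\cite{Rossello12,ACU25}. We therefore let the investor sell at $S$ and buy at
$S+\eps\gamma(S)$, where $\gamma(s)=s$ gives proportional costs and
$\gamma\equiv1$ a constant spread. The problem is
\begin{equation}
U_\eps(T)=\sup\E\bigl[\log V_T\bigr],
\label{eq:value}
\end{equation}
where $V$ is the liquidation value of a solvent self-financing strategy started
from one unit of cash. Cash earns no interest, and borrowing and short sales are
allowed. Small-cost problems are usually solved by expanding around the
frictionless optimum. Here there is none, and the question is how fast $U_\eps$
diverges.

\paragraph{Results.}
\begin{enumerate}
\item \emph{The local-time law} (Theorem~\ref{thm:main}). Let $S$ be a regular
  diffusion on an open interval and a semimartingale, and let it stay in a
  compact subinterval up to the stopping time $T$. Then
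  \[
  \lim_{\eps\downarrow0}\eps\,U_\eps(T)
  =\sum_{z}\frac{c(|\beta_z|)}{\gamma(z)}\,\E\bigl[\ell^z_T\bigr],
  \]
  where the sum runs over the skew levels, which may be dense, and
  \begin{equation}
  c(\beta):=\frac{1+\beta}{2}\log\frac{2(1+\beta)}{1+\sqrt{1-\beta^2}}
  -\frac{1-\beta}{2}\log\frac{2(1-\beta)}{1+\sqrt{1-\beta^2}}-\beta .
  \label{eq:c}
  \end{equation}
  The rest of the drift contributes nothing at this order, even if it is
  singular. For \eqref{eq:gmsbm} on a fixed time interval, the corresponding law
  for $\eps\log V$ holds in probability (Corollary~\ref{cor:gmsbm}).
\item \emph{The ladder} (Theorems~\ref{thm:one} and~\ref{thm:main}). The limit is
  attained by buying exactly at a support and selling in instalments as the
  price moves away in either direction, with the mirror rule at a resistance.
  For skew Brownian motion with a constant spread, this rule is optimal up to an
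  additive constant that depends on neither the spread nor the horizon.
\item \emph{Arbitrary scale functions} (Theorem~\ref{thm:packing}). We assign an
  effective skewness $\beta_J$ to each interval $J$ in natural scale, and let
  $\En(\delta)$ be the supremum of $\sum\beta_J^2/|J|$ over non-overlapping
  intervals on which the price has a second difference of size at least
  $\delta$. For every recurrent regular diffusion on an open interval, and every
  constant spread $\eps$, the optimal long-run growth per unit of local time
  lies between $\frac14\En(4\eps)$ and $120\,\En(\eps/8)$. The lower bound uses
  only finitely many entry levels, each with one stop-loss and one take-profit.
\item \emph{Fractal and random supports} (Corollaries~\ref{cor:fractal}
  and~\ref{cor:brox}). Let $T$ be the exit time of a compact interval. If the
  drift is a positive measure supported inside the interval, with
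  $L^q$-spectrum $\tau$, then the upper exponent of divergence of $U_\eps(T)$ is
  the root $\chi$ of $\tau(2+\chi)=1-\chi$. In almost every Brownian potential,
  $U_\eps(T)$ has order $\eps^{-2/3}$.
\end{enumerate}

\paragraph{Related literature.}
Costs, repeated trading and many supports are the three open directions of
\cite{MaedaEntry}. Costs for a single round trip have since been treated in
\cite{MaedaExit}. Repeated risk-neutral trading of one share is studied for
It\^o diffusions in \cite{ZJA13}, and mean-reverting prices with a local
mean--variance criterion in \cite{MS11}. Problem \eqref{eq:value} differs from
these in that the position is limited only by risk and solvency.

Arbitrage in the skew model was pointed out by Rossello~\cite{Rossello12}.
Criens and Urusov~\cite{CU23} characterise the absence of arbitrage for general
diffusions through scale and speed, and Anagnostakis, Criens and
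Urusov~\cite{ACU25} describe the riskless profits when they exist.
Guasoni~\cite{Guasoni06} showed that arbitrarily small costs remove arbitrage
from a wide class of models. These results are qualitative. The closest
quantitative statements we know are upper bounds used to prove that the value is
finite. One is a bound of order $1/\eps$, obtained from the cap on leverage in an
example of \cite{CSY14}, and another counts price fluctuations \cite{CPSY16}.
When the frictionless problem is well posed, small costs typically reduce its
value by order $\eps^{2/3}$; see \cite{TKA88,GMS13} for growth-optimal trading
in the Black--Scholes model and \cite{KMK17} for the general structure. We are
not aware of an earlier determination of the rate or the constant of divergence
for a diffusion with singular drift.

Our upper bounds use the familiar comparison with a frictionless \emph{shadow
price} inside the spread \cite{CK96,KMK10}. The work lies in constructing such
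prices.

\paragraph{Outline.}
Section~\ref{sec:setting} describes the market and proves two elementary
lemmas. Section~\ref{sec:one} treats one level, and Section~\ref{sec:many}
proves the local-time law. Section~\ref{sec:packing} deals with arbitrary scale
functions, and Section~\ref{sec:fractal} with fractal and random ones.
Section~\ref{sec:disc} lists what remains open.

\section{Setting}
\label{sec:setting}

\subsection{The process}

We work on a filtered probability space satisfying the usual conditions. Let $Y$
be a continuous local martingale with values in an open interval $I$ and
$Y_0=y_0$. Let $h:I\to\R$ be continuous and strictly increasing, and put
\[
S:=h(Y).
\]
Every regular diffusion on an open interval has this form, with $h$ the inverse
of its scale function. The Markov property is not needed for the theorems. We
write $L^y$ for the local time of $Y$ at $y$.

A \emph{horizon} is a finite stopping time $T$ with
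$\Lambda_T:=\E[L^{y_0}_T]<\infty$. A finite stopping time $T$ is \emph{confined}
to a compact interval $K\subset I$ if $Y_t\in K$ for all $t\le T$. In that case
$\E\langle Y\rangle_T<\infty$ and $\E L^y_T=\E|Y_T-y|-|y_0-y|$ by Tanaka's
formula, so $T$ is a horizon. The triangle inequality, localisation and the
occupation formula give, for every horizon and every Borel $g\ge0$,
\begin{equation}
\Lambda_T-2|y-y_0|\le\E L^y_T\le\Lambda_T,\qquad
\E\int_0^Tg(Y)\dq\le\Lambda_T\int g(y)\,dy .
\label{eq:occ}
\end{equation}

The following assumption is in force in Section~\ref{sec:many}.

\begin{hypothesis}
\label{hyp:dc}
The function $h$ is a difference of two convex functions.
\end{hypothesis}

For a regular diffusion this says that $S$ is a semimartingale
\cite[\S5]{CJPS80}. Under Hypothesis~\ref{hyp:dc},
$dS=h'(Y)\,dY+\frac12\int dL^y\,h''(dy)$. We call $z=h(y)$ a \emph{skew level}
if the slopes $p=h'(y^+)$ and $q=h'(y^-)$ differ, and we then put
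\begin{equation}
\beta_z:=\frac{p-q}{p+q}\in[-1,1],\qquad \ell^z:=\frac{p+q}{2}\,L^y .
\label{eq:beta}
\end{equation}
The It\^o--Tanaka formula for $|h(Y)-z|$ shows that $\ell^z$ is the symmetric
local time of $S$ at $z$, and the level contributes $\beta_z\,d\ell^z$ to $dS$.
It is a \emph{support} if $\beta_z>0$ and a \emph{resistance} if $\beta_z<0$. The
set $Z$ of skew levels is at most countable. The process \eqref{eq:gmsbm} has a
piecewise smooth scale function whose one-sided slopes at $z_i$ are in the ratio
$(1-\beta_i):(1+\beta_i)$. It therefore satisfies Hypothesis~\ref{hyp:dc} with
$Z=\{z_1,\dots,z_n\}$ and $\beta_{z_i}=\beta_i$.

\subsection{The market}

Let $\gamma:h(I)\to(0,\infty)$ be continuous. The bid is $S$ and the ask is
$S^a:=S+\eps\gamma(S)$. A \emph{strategy} is an adapted c\`adl\`ag process
$\theta=\theta^\uparrow-\theta^\downarrow$ of finite variation, the number of
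shares held, with $\theta_{0-}=0$. Its cash account and liquidation value are
\[
B_t:=1-\int_{[0,t]}S^a\,d\theta^\uparrow+\int_{[0,t]}S\,d\theta^\downarrow,
\qquad V:=B+\theta^+S-\theta^-S^a .
\]
It is \emph{admissible} if $V_t>0$ and $V_{t-}>0$ for $t\le T$. The supremum in
\eqref{eq:value} is over admissible strategies, with $\E\log V_T:=-\infty$ if the
negative part is not integrable. Allowing $V\ge0$ would give the same value,
because $(1-\eta)\theta$ has liquidation value $\eta+(1-\eta)V$.

\subsection{Two tools}

The first lemma gives all our upper bounds, and the second all our lower bounds.

\begin{lemma}[comparison]
\label{lem:compare}
Let $\tilde S$ be a continuous semimartingale with
$S+\varrho\le\tilde S\le S^a-\varrho$ on $[0,T]$, for a constant $\varrho\ge0$.
Suppose that
\[
d\tilde S=\varsigma\,\bigl(dY+\alpha\dq\bigr)+dA,
\]
where $\E\int_0^T\alpha^2\dq<\infty$ and $A$ is continuous and of finite
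variation, with $A=0$ if $\varrho=0$. For each admissible strategy there is a
random variable $\mathcal N>0$ with $\E\mathcal N\le1$ such that
\begin{equation}
\log V_T\le\log\mathcal N+\int_0^T\alpha\,dY+\frac12\int_0^T\alpha^2\dq
+\frac1\varrho\int_0^T|dA| .
\label{eq:compare}
\end{equation}
If $A=0$, the last term is absent and
$U_\eps(T)\le\frac12\E\int_0^T\alpha^2\dq$.
\end{lemma}

\begin{proof}
Put $\tilde V:=B+\theta\tilde S$ and $\pi:=\theta_-/\tilde V_-$. Then
$\tilde V\ge V+\varrho|\theta|$, so $\varrho|\pi|\le1$. No trade is made at a
better price than $\tilde S$. Hence $\tilde V_0\le1$, and
$\tilde V-\int\theta_-\,d\tilde S$ is non-increasing. By It\^o's formula and the
concavity of the logarithm,
\[
\log V_T\le\int_0^T\pi\,d\tilde S-\frac12\int_0^T\pi^2\varsigma^2\dq
=\log\mathcal N+\int_0^T\alpha\,dY+\frac12\int_0^T\alpha^2\dq+\int_0^T\pi\,dA,
\]
where $\mathcal N$ is the value at $T$ of the stochastic exponential of
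$\int(\pi\varsigma-\alpha)\,dY$. This proves \eqref{eq:compare}. The last claim
follows from $\E\log\mathcal N\le0$.
\end{proof}

For $r\ne0$ let $n_T(y,r)$ be the number of excursions of $Y$ from $y$ that have
reached $y+r$ by time $T$. The next lemma is the classical identity behind
L\'evy's downcrossing theorem.

\begin{lemma}[passages]
\label{lem:count}
For every horizon $T$,
\[
0\le\frac{\E L^y_T}{2|r|}-\E\,n_T(y,r)
\le\PP\bigl(Y_T\text{ lies strictly between $y$ and $y+r$}\bigr).
\]
\end{lemma}

\begin{proof}
By symmetry let $r>0$. Let the predictable process $H$ be $1$ from each visit to
$y$ until the next visit to $y+r$, and $0$ otherwise. As $dL^y$ is carried by
$\{H=1\}$, Tanaka's formula for $(Y-y)^+$ gives
\[
\int_0^tH\,\mathbf 1_{\{Y>y\}}\,dY=r\,n_t(y,r)+R_t-\tfrac12L^y_t,
\qquad 0\le R_t\le r\,\mathbf 1_{\{y<Y_t<y+r\}} .
\]
Take expectations at confined times increasing to $T$. Pass to the limit by
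monotone convergence for $n$ and $L$, and by bounded convergence for $R$.
\end{proof}

\section{One level: the ladder and its shadow price}
\label{sec:one}

\subsection{The constant}

The function \eqref{eq:c} is continuous on $[0,1]$, with $c(0)=0$ and
$c(1)=\log4-1$. Differentiation gives $c'(\beta)=t-\log(1+t/2)$, where
$t=(1-\beta^2)^{-1/2}-1$. So $c$ is strictly increasing and convex,
$c(\beta)\le\beta$, and $c(\beta)\sim\beta^3/12$ as $\beta\downarrow0$. For
$p,q\ge0$, not both zero, put
\[
\Gamma(p,q):=\frac{p+q}{2}\,c\Bigl(\frac{|p-q|}{p+q}\Bigr)\le\frac{|p-q|}{2} .
\]
With \eqref{eq:beta}, $\Gamma(p,q)L^y=c(|\beta_z|)\ell^z$.

For a \emph{width} $\lambda>1$ put $m_\pm:=1\pm\lambda$, so that $m_-<0$ and
$m_+>2$. For $m\notin[0,1]$ let $k(m):=-2/m-2\log(1-1/m)$. Then
$k'(m)=-2/(m^2(m-1))$ and $k(m)=O(m^{-2})$ at infinity, whence
\begin{equation}
k(m_+)=\int_{m_+}^\infty\frac{2\,dx}{x^2(x-1)},\qquad
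k(m_-)=\int_{-\infty}^{m_-}\frac{2\,dx}{x^2(1-x)} .
\label{eq:k}
\end{equation}
The width suited to skewness $\beta$ is
\begin{equation}
\lambda(\beta):=\frac{1+\sqrt{1-\beta^2}}{|\beta|}.
\label{eq:lambda}
\end{equation}
If $p>q>0$ and $\beta=(p-q)/(p+q)$, this equals
$(\sqrt p+\sqrt q)/(\sqrt p-\sqrt q)$. Then $m_+=2\sqrt p/(\sqrt p-\sqrt q)$ and
$m_-=-2\sqrt q/(\sqrt p-\sqrt q)$, and substitution gives
\begin{equation}
\frac{p}{m_+^2}=\frac{q}{m_-^2},\qquad
p\,k(m_+)-q\,k(m_-)=2\,\Gamma(p,q).
\label{eq:key}
\end{equation}

\subsection{The ladder}

Fix a level $z=h(y)$, a width $\lambda>1$, a cut-off $N\in(m_+,\infty]$ and
$\delta>0$. Assume that the \emph{window} $\{s\in\R:|s-z|\le\delta N\}$ lies in
$h(I)$ and that $\eps\gamma\le\delta$ on it. We keep the accounts as if the ask
were $S+\delta$; the cash thus saved is set aside and can only increase $V$. Put
$X:=(S-z)/\delta$. The \emph{book wealth} is cash plus shares valued at the entry
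price $z+\delta$.

The \emph{long ladder} holds cash until $X=0$ and then proceeds in rounds. A
round that starts with book wealth $w$ runs as follows.
\begin{enumerate}
\item Bring the holding to $w/(\delta\lambda^2)$ shares, and keep it while
  $m_-<X<m_+$.
\item After $X$ reaches $m_\pm$, let $m$ be the value furthest from $0$ that it
  has since attained. Hold $w\,\vartheta(m)/\delta$ shares, where
  $\vartheta(m):=m_\pm^2/(\lambda^2m^2)$.
\item If $X$ returns to $0$, start a new round. If $|X|$ reaches $N$ first, sell
  everything and wait for the next zero of $X$.
\end{enumerate}
The \emph{short ladder} is the mirror image, obtained by replacing
$(Y,S,\theta)$ by $(-Y,-S-\delta,-\theta)$. The reflection exchanges the slopes
$p$ and $q$.

Let $n(x)$ be the number of excursions of $X$ from $0$ that have reached $x$ by
time $T$. Let $\rho(x)$ be the slope of the chord of $h$ between $y$ and
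$h^{-1}(z+\delta x)$. Terms evaluated at $-N$ below are absent if $N=\infty$.

\begin{lemma}[growth of a ladder]
\label{lem:ladder}
The long ladder is admissible and $\log V_T\ge\log(1-1/\lambda)+\Psi$, where
\[
\Psi:=\int_{m_+}^N\frac{2\,n(x)}{x(x-1)}\,dx
-\int_{-N}^{m_-}\frac{2\,n(x)}{x(x-1)}\,dx-\frac{n(-N)}{N}.
\]
For every horizon $T$,
\begin{equation}
\E\Psi\ge\frac{\E L^y_T}{2\delta}
\left[\int_{m_+}^N\frac{2\rho(x)\,dx}{x^2(x-1)}
-\int_{-N}^{m_-}\frac{2\rho(x)\,dx}{x^2(1-x)}-\frac{\rho(-N)}{N^2}\right]-\log4 .
\label{eq:ladder}
\end{equation}
Finitely many long or short ladders with disjoint windows can be run on one
account. The first bound then holds with the smallest width and the sum of their
$\Psi$'s.
\end{lemma}

\begin{proof}
There are finitely many rounds in bounded time, so the holding has finite
variation. A share sold at $X=m$ changes the book wealth by $\delta(m-1)$. The
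function $R(m):=(m-1)^2\vartheta(m)$ satisfies $R(m_\pm)=1$ and
$R'=-(m-1)\vartheta'$. Hence during step~2 the book wealth is $wR(m)$. The
holding is $wR(m)/(\delta(m-1)^2)$, and $|m-1|\ge\lambda$. So step~1 of the next
round is a purchase, and it leaves the book wealth unchanged.

The ratio of liquidation value to book wealth is $1+(X-1)/(m-1)^2$, where in
step~1 we read $m=m_\pm$ according to the sign of $X$. It is at least
$1-\lambda^{-2}$ if $X\ge0$, and at least $1-1/|m-1|\ge1-1/\lambda$ if
$m\le X<0$. The sale at $X=N$ increases the book wealth, and the sale at $X=-N$
multiplies it by $N/(N+1)\ge e^{-1/N}$. Since $(\log R)'(x)=2/(x(x-1))$, summing
over the rounds, the unfinished one included, shows that the logarithm of the
book wealth at $T$ is at least $\Psi$.

The point $h^{-1}(z+\delta x)$ is at distance $\delta|x|/\rho(x)$ from $y$. So
\eqref{eq:ladder} follows from Lemma~\ref{lem:count} and
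$\int_2^\infty2\,dx/(x(x-1))=\log4$. Finally, a ladder holds shares only while
the price is in its window. With disjoint windows at most one position is open at
a time, and the growth factors multiply.
\end{proof}

\subsection{The shadow price}

We now add to the bid a process with values in $[0,\delta]$ that cancels the push
at a level. It depends on the price and on the extreme of the current excursion.

\begin{lemma}[cancelling a push]
\label{lem:shadow}
Let $p,q>0$ with $p\ne q$, let $\delta>0$ and $y\in I$, and put
$f(\cdot):=p(\cdot-y)^+-q(\cdot-y)^-$. There are a continuous semimartingale
$\xi$ with values in $[0,\delta]$ and bounded progressive processes $u,\alpha$
such that, for every horizon $T$:
\begin{enumerate}
\item[(i)] $d\xi=u\,dY+\bigl(f'(Y)+u\bigr)\alpha\dq-\frac12(p-q)\,dL^y$;
\item[(ii)] $|u|\,|Y-y|\le\delta$;
\item[(iii)] $\E\int_0^T|\alpha|\dq\le\Lambda_T\,|\log(p/q)|$;
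\item[(iv)] $\frac12\int_0^T\alpha^2\dq=\Gamma(p,q)L^y_T/\delta+\Xi_1+\Xi_2$,
  where $|\Xi_1|\le C_1$, $\E\,\Xi_2=0$ and $\E\,\Xi_2^2\le C_2\Lambda_T/\delta$.
\end{enumerate}
Here $C_1$ depends only on $p/q$, and $C_2$ only on $p$ and $q$.
\end{lemma}

\begin{proof}
We may assume $p>q$. Otherwise apply that case to $-Y$, the point $-y$ and the
slopes $(q,p)$, and replace the resulting $(\xi,u,\alpha)$ by
$(\delta-\xi,u,-\alpha)$. Take the width \eqref{eq:lambda}, so that
\eqref{eq:key} holds.

\emph{Step 1: a change of variables.} Let $X:=f(Y)/\delta$. If $X_t\ge0$, let
$M_t$ be the larger of $m_+$ and the maximum of $X$ since its last zero (or since
time $0$, if there is none). If $X_t<0$, let $M_t$ be the smaller of $m_-$ and
the corresponding minimum. Then $(X,M)$ takes values in
\[
\mathcal D:=\{0\le x\le m,\ m\ge m_+\}\cup\{m\le x\le0,\ m\le m_-\}.
\]
Let $G$ be smooth on $\mathcal D$, with $G(0,m)$ independent of $m$ and
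$G_m(m,m)=0$. The second condition is the one familiar from the martingales of
Az\'ema and Yor~\cite{AY79}. We claim that $G(X,M)$ is continuous and
\begin{equation}
dG(X,M)=\frac{f'(Y)}{\delta}G_x\,dY+\frac{f'(Y)^2}{2\delta^2}G_{xx}\dq
+\frac{p\,G_x(0,m_+)-q\,G_x(0,m_-)}{2\delta}\,dL^y .
\label{eq:itoG}
\end{equation}
Cut time at the alternate exits of $X$ from $(m_-,m_+)$ and returns to $0$; these
do not accumulate. Before an exit, $G(X,M)$ equals $G(X,m_+)$ for $X\ge0$ and
$G(X,m_-)$ for $X<0$, and \eqref{eq:itoG} is the It\^o--Tanaka formula. Between an
exit and the next return, $L^y$ is constant, while $M$ is continuous, monotone
and moves only when $X=M$. There \eqref{eq:itoG} is It\^o's formula, the $dM$
term being zero. At the return $M$ may jump, but $G(0,M)$ does not.

\emph{Step 2: the process $\xi$.} On $\mathcal D$ we have $m^2-x\ge m^2/2$. Put
\[
\phi(x,m):=\frac{(m-x)^2}{m^2-x},\qquad a(x,m):=\frac1{m^2-x}.
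\]
Then $\phi(0,m)=1$, and $\phi$, $\phi_x$, $\phi_m$ vanish at $x=m$. From
$x+\phi=1+x(m-1)^2/(m^2-x)$ we get
\[
1+\phi_x=\frac{m^2(m-1)^2}{(m^2-x)^2},\qquad \phi_{xx}=2a\,(1+\phi_x)>0 .
\]
By convexity in $x$, $0\le\phi\le1$ and $0\le-x\phi_x\le1$. Since
$1+\phi_x(0,m_\pm)=\lambda^2/m_\pm^2$, the first identity in \eqref{eq:key} gives
$p\,\phi_x(0,m_+)-q\,\phi_x(0,m_-)=-(p-q)$. Define
\[
\xi:=\delta\,\phi(X,M),\qquad u:=f'(Y)\,\phi_x(X,M),\qquad
\alpha:=f'(Y)\,a(X,M)/\delta .
\]
Then (i) is \eqref{eq:itoG}, and (ii) is $|x\phi_x|\le1$.

For fixed $x$, the supremum $\bar a(x)$ of $a(x,m)$ over $\mathcal D$ is attained
at the smallest possible $|m|$. The integral of $\bar a$ over each of $[0,m_+]$
and $[m_+,\infty)$ is $\log((\lambda+1)/\lambda)$. Over each of $[m_-,0]$ and
$(-\infty,m_-]$ it is $\log(\lambda/(\lambda-1))$. The total is $\log(p/q)$, and
(iii) follows from \eqref{eq:occ}.

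\emph{Step 3: the integral of $\alpha^2$.} Put
$F(x,m):=\log(1-x/m^2)+x\,k(m)$. Then
\[
F(0,m)=0,\qquad F_m(m,m)=\frac{2}{m(m-1)}+m\,k'(m)=0,\qquad
F_x=k-a,\qquad F_{xx}=-a^2 .
\]
The two identities in \eqref{eq:key} give
$p\,F_x(0,m_+)-q\,F_x(0,m_-)=2\Gamma(p,q)$. So \eqref{eq:itoG} for $F$ is the
identity in (iv), with
\[
\Xi_1=F(X_0,M_0)-F(X_T,M_T),\qquad \Xi_2=\delta^{-1}\int_0^Tf'(Y)F_x(X,M)\,dY .
\]
On $\mathcal D$ both $|F|$ and $(1+x^2)|F_x|$ are bounded by a constant depending
only on $\lambda$. The claims on $\Xi_1$ and $\Xi_2$ follow, the latter by
\eqref{eq:occ}.
\end{proof}

The two constructions produce the same constant.

\begin{theorem}[one level, every spread]
\label{thm:one}
Let $I=\R$, $\gamma\equiv1$ and $h=z+f$, with $f$ as in Lemma~\ref{lem:shadow}.
This includes skew Brownian motion with $0<|\beta|<1$. There is a constant $C$,
depending only on $\beta=\beta_z$, such that for every $\eps>0$ and every horizon
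$T$,
\[
\Bigl|\,U_\eps(T)-\frac{c(|\beta|)}{\eps}\,\E\ell^z_T\Bigr|\le C .
\]
The ladder with width $\lambda(\beta)$, $\delta=\eps$ and $N=\infty$, long if
$\beta>0$ and short if $\beta<0$, achieves $U_\eps(T)$ to within $2C$.
\end{theorem}

\begin{proof}
By symmetry let $p>q$. Take $\delta=\eps$ in Lemma~\ref{lem:shadow} and put
$\tilde S:=S+\xi$. By (i), $d\tilde S=(f'(Y)+u)(dY+\alpha\dq)$.
Lemma~\ref{lem:compare} and (iv) give
$U_\eps(T)\le\Gamma(p,q)\E L^y_T/\eps+C_1$. In \eqref{eq:ladder} we have
$\rho(x)=p$ for $x>0$ and $\rho(x)=q$ for $x<0$. By \eqref{eq:k} and
\eqref{eq:key} the square bracket equals $2\Gamma(p,q)$, which gives the lower
bound.
\end{proof}

\begin{remark}[reading the rule]
For $\beta=3/5$ the width is $\lambda=3$. At the support the investor holds
$w/(9\eps)$ shares. Selling begins when the bid is four spreads above the level
or two spreads below it. From then on the holding is inversely proportional to
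the square of the largest distance travelled. The constant is
$c(3/5)\approx0.0225$.
\end{remark}

\section{Many levels: the local-time law}
\label{sec:many}

Under Hypothesis~\ref{hyp:dc} put
\[
\Phi_T:=\sum_{z\in Z}\frac{c(|\beta_z|)}{\gamma(z)}\,\ell^z_T .
\]
If $T$ is confined then $\E\Phi_T<\infty$, because $\Gamma(p,q)\le|p-q|/2$ and
$h''$ is locally finite.

\begin{theorem}[the local-time law]
\label{thm:main}
Assume Hypothesis~\ref{hyp:dc}, and let $T$ be confined to a compact interval
$K\subset I$. As $\eps\downarrow0$:
\begin{enumerate}
\item[(a)] $\sup\E\bigl[(\eps\log V_T-\Phi_T)^+\bigr]\to0$, the supremum being
  over all admissible strategies;
\item[(b)] there are strategies, each made of finitely many ladders, long at
  supports and short at resistances, for which $\eps\log V_T\to\Phi_T$ in $L^1$.
\end{enumerate}
Consequently $\eps\,U_\eps(T)\to\E\Phi_T$. If $Z$ is finite and every
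$|\beta_z|<1$, one may use in (b), at each $z\in Z$, the ladder with width
$\lambda(\beta_z)$ and window $[z-\sqrt\eps,z+\sqrt\eps]$, with $\delta$ the
largest spread in that window.
\end{theorem}

\begin{proof}
For (a) we split $h''$ into three parts. The large atoms are cancelled by
Lemma~\ref{lem:shadow}, and most of the atomless part is smoothed. The remainder
has small mass and goes into the term $A$ of Lemma~\ref{lem:compare}.

\emph{Step 1: the splitting.} Fix an open interval $O\supset K$ with compact
closure in $I$. Let $\underline\gamma:=\inf_O\gamma\circ h$ and
$0<\eta<\underline\gamma/10$. Choose atoms $y_1,\dots,y_n$ of $h''$ in $O$ such
that the other atoms in $O$ have total variation at most $\eta^2$, and put
$z_i:=h(y_i)$.

Let $\nu$ be the atomless part of $h''$ on $O$. The atomless part of the
derivative of a function of bounded variation gives no mass to a level set of
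that function \cite[Props.~3.73 and~3.92]{AFP00}. So $|\nu|(\{h'=0\})=0$. We can
therefore choose $\kappa\in(0,\eta^2]$ so small that, with
$p_i:=h'(y_i^+)+\kappa$ and $q_i:=h'(y_i^-)+\kappa$,
\begin{equation}
\int\frac{\kappa\,d|\nu|}{h'+\kappa}\le\eta^2,\qquad
\sum_i\kappa\Bigl|\log\frac{p_i}{q_i}\Bigr|\le\eta^2,\qquad
\sum_i\bigl|\Gamma(p_i,q_i)-\Gamma(p_i-\kappa,q_i-\kappa)\bigr|\le\eta .
\label{eq:kappa}
\end{equation}
Next choose disjoint open intervals $O_i\subset O$ around the $y_i$ such that
$\sum_i|h''|(O_i\setminus\{y_i\})\le\kappa$ and
$\gamma\circ h\ge\gamma(z_i)-\eta$ on $O_i$. Let $\zeta_i$ be smooth with compact
support in $O_i$, with $0\le\zeta_i\le1$ and $\zeta_i=1$ near $y_i$. Let $\nu_0$
be the restriction of $\nu$ to $O\setminus\bigcup_iO_i$. On $O$, the measure
$h''$ is then the sum of the point masses $p_i-q_i$ at the $y_i$, of $\nu_0$, and
of a measure $\nu_1$ with $|\nu_1|(O)\le2\eta^2$. None of these choices depends on
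$\eps$.

\emph{Step 2: the shadow price.} Put
\[
\psi(y):=\frac{((\eps-|y|)^+)^2}{4\eps},\qquad e:=\psi*\nu_0,\qquad
b(y):=\frac{\nu_0([y-\eps,y+\eps])}{2\eps}.
\]
Then $e''=b\,dy-\nu_0$. Since $\nu_0$ is finite and has no atoms,
$\sup_y|\nu_0|([y-\eps,y+\eps])\to0$. Together with $|\psi|\le\eps/4$,
$|\psi'|\le1/2$ and $\int|b|\,dy\le|\nu_0|(O)$, this gives
\begin{equation}
\|e\|_\infty=o(\eps),\qquad\|e'\|_\infty=o(1),\qquad\int b^2\,dy=o(1/\eps).
\label{eq:moll}
\end{equation}
For small $\eps$, both $e$ and $b$ vanish near the supports of the $\zeta_i$.

Let $f_i,\xi_i,u_i,\alpha_i$ be given by Lemma~\ref{lem:shadow} for the point
$y_i$, the slopes $p_i,q_i$ and $\delta_i:=\eps(\gamma(z_i)-5\eta)$. Note that
$|f_i'-h'|\le2\kappa$ on $O_i\setminus\{y_i\}$. Define
\[
\tilde S:=S+2\eta\eps+e(Y)+\sum_i\zeta_i(Y)\,\xi_i .
\]
Once $\|e\|_\infty\le\eta\eps$, we have $S+\eta\eps\le\tilde S\le S^a-\eta\eps$ on
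$[0,T]$.

In what follows, functions of $y$ are evaluated at $Y$. By
Lemma~\ref{lem:shadow}(i) the local times at the $y_i$ cancel in $d\tilde S$,
leaving
\[
d\tilde S=\varsigma\,dY+\varpi\dq+\tfrac12\int dL^y\,\nu_1(dy),
\]
where
\begin{align*}
\varsigma&=h'+e'+\sum_i\bigl(\zeta_iu_i+\zeta_i'\xi_i\bigr),\\
\varpi&=\tfrac12b+\sum_i\bigl(\zeta_i(f_i'+u_i)\alpha_i+\zeta_i'u_i
+\tfrac12\zeta_i''\xi_i\bigr).
\end{align*}
Thus Lemma~\ref{lem:compare} applies with $\varrho=\eta\eps$ and
\[
\alpha:=\frac{b}{2(h'+\kappa)}+\sum_i\zeta_i\alpha_i,\qquad
dA:=(\varpi-\varsigma\alpha)\dq+\tfrac12\int dL^y\,\nu_1(dy).
\]

\emph{Step 3: the remainder is small.} Let $\eps$ be small. Off the supports of
the $\zeta_i$,
\[
|\varpi-\varsigma\alpha|=\frac{|b|\,|\kappa-e'|}{2(h'+\kappa)}
\le\frac{\kappa\,|b|}{h'+\kappa}.
\]
The function $\kappa/(h'+\kappa)$ is bounded, and continuous outside a countable
set. By Fubini's theorem, bounded convergence and \eqref{eq:kappa}, the integral
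of the right-hand side over $K$ has upper limit at most $\eta^2$.

On the support of $\zeta_i$,
\[
\varpi-\varsigma\alpha
=\zeta_i\alpha_i\bigl(f_i'-h'+(1-\zeta_i)u_i-\zeta_i'\xi_i\bigr)
+\zeta_i'u_i+\tfrac12\zeta_i''\xi_i .
\]
Here $\xi_i=O(\eps)$ uniformly. By Lemma~\ref{lem:shadow}(ii) the same is true of
$(1-\zeta_i)u_i$ and $\zeta_i'u_i$, since $\zeta_i=1$ near $y_i$. So
$|\varpi-\varsigma\alpha|\le3\kappa|\alpha_i|+O(\eps)$ there. Adding the
contribution of $\nu_1$, and using \eqref{eq:occ}, Lemma~\ref{lem:shadow}(iii)
and \eqref{eq:kappa}, we obtain
\begin{equation}
\limsup_{\eps\downarrow0}\E\int_0^T|dA|\le5\Lambda_T\,\eta^2 .
\label{eq:A}
\end{equation}

\emph{Step 4: proof of (a).} The summands of $\alpha$ have disjoint supports, so
$\alpha^2\le b^2/(4\kappa^2)+\sum_i\alpha_i^2$. By \eqref{eq:occ},
\eqref{eq:moll} and Lemma~\ref{lem:shadow}(iv), $\frac\eps2\int_0^T\alpha^2\dq$
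is bounded by a random variable that converges in $L^1$ to
\[
\Phi^\eta:=\sum_i\frac{\Gamma(p_i,q_i)}{\gamma(z_i)-5\eta}\,L^{y_i}_T .
\]
In particular $\eps\int_0^T\alpha\,dY\to0$ in $L^2$. Only $\mathcal N$ depends on
the strategy on the right of \eqref{eq:compare}, and
$\E(\log\mathcal N)^+\le1$. Multiplying \eqref{eq:compare} by $\eps$ and using
\eqref{eq:A} gives
\[
\limsup_{\eps\downarrow0}\ \sup\E(\eps\log V_T-\Phi_T)^+
\le5\Lambda_T\eta+\E(\Phi^\eta-\Phi_T)^+ .
\]
By \eqref{eq:kappa} the last term is at most
$\Lambda_T\eta\,\bigl(2/\underline\gamma+5|h''|(O)/\underline\gamma^2\bigr)$. Let
$\eta\downarrow0$.

\emph{Step 5: proof of (b).} Let $z=h(y)$ be a support with slopes $p>q\ge0$, and
fix a width $\lambda>1$. Run the long ladder with window
$[z-\sqrt\eps,z+\sqrt\eps]$, with $\delta$ the maximum of $\eps\gamma$ on it and
$N=\sqrt\eps/\delta$. Then $\delta/\eps\to\gamma(z)$ and $N\to\infty$. Uniformly
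in $0<|x|\le N$, $\rho(x)$ tends to $p$ for $x>0$ and to $q$ for $x<0$. By
\eqref{eq:ladder} and \eqref{eq:k},
\[
\liminf_{\eps\downarrow0}\eps\,\E\Psi
\ge\frac{p\,k(1+\lambda)-q\,k(1-\lambda)}{2\gamma(z)}\,\E L^y_T .
\]
If $q>0$, the numerator equals $2\Gamma(p,q)$ for $\lambda=\lambda(\beta_z)$. If
$q=0$, it tends to $p\,k(2)=2\Gamma(p,0)$ as $\lambda\downarrow1$. The short
ladder does the same at a resistance.

For any finite subset of $Z$ the windows are eventually disjoint, so by
Lemma~\ref{lem:ladder} the contributions add. Exhausting $Z$ by finite sets and
choosing diagonally gives systems of ladders with
$\liminf\eps\,\E\log V_T\ge\E\Phi_T$. No diagonal choice is needed if $Z$ is
finite and all $|\beta_z|<1$. Convergence in $L^1$ follows from (a) and the
identity $|x|=2x^+-x$.
\end{proof}

Thus, under the assumptions of the theorem, $U_\eps(T)$ has order $1/\eps$ if and
only if some skew level collects local time with positive probability. A singular
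drift without atoms may also create arbitrage, but its value is $o(1/\eps)$.

\begin{corollary}[geometric multi-skew Brownian motion]
\label{cor:gmsbm}
Let $S$ solve \eqref{eq:gmsbm}, let the ask be $(1+\eps)S$, and fix $t>0$. The
ladders of width $\lambda(\beta_i)$ described in Theorem~\ref{thm:main}, which do
not involve $\mu$ or $\sigma$, satisfy
\[
\eps\log V_t\longrightarrow\Phi_t=\sum_{i=1}^n\frac{c(|\beta_i|)}{z_i}\,\ell^{z_i}_t
\qquad\text{in probability.}
\]
For each $\eta>0$, $\PP(\eps\log V_t>\Phi_t+\eta)\to0$ uniformly over all
admissible strategies.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the minimum of $t$ and the exit time of a compact
interval $K$. This minimum equals $t$ with probability tending to $1$ as $K$
increases to $I$.
\end{proof}

\begin{remark}[no short sales]
If $\theta\ge0$ is imposed, Theorem~\ref{thm:main} holds with $\Phi_T$ summed over
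supports only. For (b) use only the long ladders. For (a) set $\zeta_i=0$ at the
resistances. This leaves terms $\frac12(p_i-q_i)\,dL^{y_i}\le0$ in $d\tilde S$,
and they can be dropped in the proof of Lemma~\ref{lem:compare} because
$\pi\ge0$.
\end{remark}

\section{Arbitrary scale functions: bracket orders}
\label{sec:packing}

We now assume only that $h$ is continuous and strictly increasing. For
$J=[y-r,y+r]\subset I$ put
\[
\Delta_J:=h(y+r)+h(y-r)-2h(y),\qquad H_J:=h(y+r)-h(y-r),\qquad
\beta_J:=\frac{\Delta_J}{H_J}.
\]
Then $|\beta_J|<1$. If $h$ is affine on each half of $J$, then $\beta_J$ is the
skewness at the centre. In general we regard $J$ as a support or resistance of
\emph{effective skewness} $\beta_J$. For an interval $K\subset I$ and $\delta>0$
define
\[
\En_K(\delta):=\sup\sum_J\frac{\beta_J^2}{|J|},
\]
the supremum being over finite, possibly empty, families of intervals $J\subset K$
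with disjoint interiors and $|\Delta_J|\ge\delta$.

The \emph{bracket order} on $J$ opens a position whenever $Y$ is at the centre of
$J$ and none is open. The position is long if $\Delta_J>0$ and short otherwise,
and it is closed when $Y$ reaches an end of $J$. A long bracket has the form of
the round trip in \cite{MaedaEntry}: one entry level, one stop-loss and one
take-profit.

\begin{theorem}[packing bounds]
\label{thm:packing}
Let $T$ be a horizon, $\eps>0$, and $K\subset I$ an interval. Let
$\underline\gamma$ and $\overline\gamma$ be the infimum and supremum of $\gamma$
on $h(K)$.
\begin{enumerate}
\item[(a)] If $K$ is compact, then
  \[
  U_\eps(T)\ge\tfrac14\,\En_K(4\overline\gamma\eps)\,\inf_{y\in K}\E L^y_T-1,
  \]
  and this remains true if only finite systems of bracket orders are allowed.
\item[(b)] If $K$ is compact and $T$ is confined to $K$, or if $K=I$ and
  $\underline\gamma>0$, then
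  \[
  U_\eps(T)\le120\,\En_K(\underline\gamma\eps/8)\,\Lambda_T .
  \]
\end{enumerate}
\end{theorem}

The upper bound rests on a deterministic lemma. Its proof first replaces $S$ by a
multi-skew process, and then rounds each corner by an arc of a hyperbola. The
shape of the arc matters, because the ratio of adjacent slopes is not bounded. We
use the simplest case of Whitney's inequality \cite{Whitney57}: on a compact
interval $Q\subset I$,
\begin{equation}
\max_Q\,|h-\text{chord of $h$ over $Q$}|\le\max_{J\subset Q}|\Delta_J| .
\label{eq:whitney}
\end{equation}
To see this, centre $J$ at a point where the left side is attained, and let it
reach the nearer end of $Q$.

\begin{lemma}[smoothing]
\label{lem:smooth}
For every compact interval $K\subset I$ and $\delta>0$ there is a piecewise $C^2$
function $g\in C^1(K)$ with $g'>0$ such that
\[
|g-h|\le4\delta\ \text{ on }K,\qquad
\int_K\Bigl(\frac{g''}{g'}\Bigr)^2dy\le944\,\En_K(\delta).
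\]
\end{lemma}

\begin{proof}
Write $\En:=\En_K(\delta)$.

\emph{Step 1: a polygon.} Let $a_0:=\min K$. Given $a_{j-1}<\max K$, let $a_j$ be
the first point of $K$ for which $K_j:=[a_{j-1},a_j]$ contains an interval $J_j$
with $|\Delta_{J_j}|\ge\delta$. If there is no such point, put $a_j:=\max K$. By
uniform continuity the construction ends with some $a_n=\max K$, and by
continuity $|\Delta_J|\le\delta$ for all $J\subset K_j$. Let $\bar h$ interpolate
$h$ linearly between the $a_j$. By \eqref{eq:whitney}, $|h-\bar h|\le\delta$. If
$n=1$ take $g=\bar h$; assume from now on that $n\ge2$.

Let $\bar h$ have slope $v_j^2$ on $K_j$, with $v_j>0$, and put $r_j:=|K_j|$. For
$j<n$ put $s_j:=r_jv_j$. For these $j$ the interval $J_j$ exists, and
$H_{J_j}\le r_jv_j^2$, $|J_j|\le r_j$. Hence
\begin{equation}
\sum_{j<n}\frac{\delta^2}{s_j^3v_j}\le\En .
\label{eq:edges}
\end{equation}

\emph{Step 2: sharp corners.} For $1\le j<n$ put $D_j:=|v_{j+1}-v_j|$ and
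$\Sigma_j:=v_j+v_{j+1}$, so that the slope changes by $D_j\Sigma_j$ in absolute
value at $a_j$. Call this corner \emph{sharp} if
$D_j\Sigma_j\min(r_j,r_{j+1})\ge3\delta$. At a sharp corner let $J$ have centre
$a_j$ and radius $r=3\delta/(D_j\Sigma_j)$. Then $J\subset K_j\cup K_{j+1}$. Since
$h(a_j)=\bar h(a_j)$,
\[
|\Delta_J|\ge3\delta-2\delta=\delta,\qquad
H_J\le\Sigma_j^2r+2\delta\le\tfrac53\Sigma_j^2r .
\]
Therefore $\beta_J^2/|J|\ge D_j^3/(150\,\delta\Sigma_j)$. The intervals with even
$j$ have disjoint interiors, and so do those with odd $j$. Hence
\begin{equation}
\sum_{j\text{ sharp}}\frac{D_j^3}{\delta\,\Sigma_j}\le300\,\En .
\label{eq:corners}
\end{equation}

\emph{Step 3: the last piece.} If $D_{n-1}\Sigma_{n-1}r_n<3\delta$, remove the
corner $a_{n-1}$ by continuing the line on $K_{n-1}$ across $K_n$. The error on
$K_n$ is then at most $4\delta$. Otherwise keep that corner, continue the line on
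$K_n$ indefinitely to the right, and put $s_n:=\infty$.

\emph{Step 4: rounding.} Consider a remaining corner with $D:=D_j>0$. Write
$\Sigma:=\Sigma_j$ and put
\[
t:=\tfrac12\min\{s_j,\ s_{j+1},\ 3\delta/D\},\qquad
P_j:=[a_j-t/v_j,\ a_j+t/v_{j+1}].
\]
The interval $P_j$ takes up at most half of any $K_i$ with $i<n$, so the $P_j$ do
not overlap. Let $u$ be affine on $P_j$, with end values $1/v_j$ and $1/v_{j+1}$.
Then $u(a_j)=2/\Sigma$ and $|u'|=D/(t\Sigma)$.

On $P_j$ let $g'=u^{-2}$, with $g=\bar h$ at the left end. Since
$\int_y^{y'}u^{-2}=(y'-y)/(u(y)u(y'))$, the increment of $g$ over $P_j$ is
$t\Sigma$, which is also that of $\bar h$. So setting $g:=\bar h$ outside the
$P_j$ defines a $C^1$ function with $g'>0$. The difference $g-\bar h$ is monotone
on each side of $a_j$ in $P_j$. Its largest modulus there is thus the one at
$a_j$, namely $tD/2\le3\delta/4$. Hence $|g-h|\le4\delta$ on $K$. Moreover
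\[
\int_{P_j}\Bigl(\frac{g''}{g'}\Bigr)^2dy=4(u')^2\int_{P_j}u^{-2}\,dy
=\frac{4D^2}{t\Sigma}.
\]

If $t=s_i/2$ with $i\in\{j,j+1\}$, then $i<n$ and $D\le3\delta/s_i$. The integral
is then at most $72\,\delta^2/(s_i^3v_i)$, and each $i$ occurs for at most two
corners. Otherwise $t=3\delta/(2D)$, and $D\Sigma r_i\ge3\delta$ for $i=j,j+1$:
for $i<n$ because $\Sigma r_i\ge s_i$, and for $i=n$ by Step~3. So the corner is
sharp, and the integral equals $\frac83D^3/(\delta\Sigma)$. By \eqref{eq:edges}
and \eqref{eq:corners} the total is at most $(144+800)\En$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
(a) Take a family of intervals as in the definition of
$\En_K(4\overline\gamma\eps)$, and place a bracket order on each. At most one is
open at a time. On $J$ we keep the accounts as if the spread were $|\Delta_J|/4$,
which is at least the true spread. The gain per share at the two ends of $J$ is
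then $|\Delta_J|/4\pm H_J/2$.

Trade $|\beta_J|/H_J$ shares per unit of wealth, and put
$x_J:=|\beta_J|/2<1/2$. A completed bracket multiplies wealth by one of
\[
1+x_J+x_J^2\in[1,\tfrac74],\qquad 1-x_J+x_J^2\in[\tfrac34,1].
\]
As $h$ is increasing, an open bracket can always be closed with a factor of at
least $3/4$. So the strategy is admissible.

With $y_J$ the centre of $J$, the numbers of the two outcomes are
$n_T(y_J,\pm|J|/2)$. Apply Lemma~\ref{lem:count} to each. The events in that
lemma are disjoint for different $J$, so
\[
\E\log V_T\ge\sum_J\frac{\E L^{y_J}_T}{|J|}\log\bigl(1+x_J^2+x_J^4\bigr)
-\log\tfrac74+\log\tfrac34 .
\]
Now use $\log(1+x^2+x^4)\ge x^2$ for $|x|\le1$ and $\log(7/3)<1$, and take the
supremum over families.

(b) Let $K$ be compact, and take $g$ from Lemma~\ref{lem:smooth} with
$\delta=\underline\gamma\eps/8$. Then $\tilde S:=g(Y)+4\delta$ lies between the
bid and the ask on $[0,T]$. It satisfies $d\tilde S=g'(Y)(dY+\alpha\dq)$ with
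$\alpha=g''(Y)/(2g'(Y))$. Lemma~\ref{lem:compare} and \eqref{eq:occ} give
$U_\eps(T)\le118\,\En_K(\delta)\Lambda_T$.

If $K=I$, stop at the exit times of compact intervals increasing to $I$, and apply
this bound to the strategy $(1-\eta)\theta$. Its liquidation value is at least
$\eta$, so Fatou's lemma carries the bound over to
$\E\log(\eta+(1-\eta)V_T)\ge\log(1-\eta)+\E\log V_T$. Let $\eta\downarrow0$.
\end{proof}

\begin{corollary}[long-run growth]
\label{cor:longrun}
Let $\gamma\equiv1$. Suppose that $\Lambda_t<\infty$ for all $t$ and
$\Lambda_t\to\infty$, as holds for every recurrent regular diffusion on an open
interval. Then for every $\eps>0$,
\[
\tfrac14\,\En_I(4\eps)\le\liminf_{t\to\infty}\frac{U_\eps(t)}{\Lambda_t}
\le\limsup_{t\to\infty}\frac{U_\eps(t)}{\Lambda_t}\le120\,\En_I(\eps/8).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:occ}, $\inf_{y\in K}\E L^y_t/\Lambda_t\to1$ for compact $K$. Also
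$\En_I=\sup_K\En_K$. Now apply Theorem~\ref{thm:packing}.
\end{proof}

In this setting, bracket orders executed at spread $\eps/32$ can earn a universal
fraction of the best long-run growth available at spread $\eps$. In that sense the
rule of buying at support, with a stop-loss and a take-profit, is not special to
the skew model.

\section{Fractal and random supports}
\label{sec:fractal}

In this section $S$ is a regular diffusion, $K\subset I$ is a compact interval
with $y_0$ in its interior, and $T$ is the first time $Y$ reaches an end of $K$.
Then $y\mapsto\E L^y_T$ is continuous and positive in the interior of $K$. For any
compact interval $K'$ in that interior, Theorem~\ref{thm:packing} gives
\begin{equation}
C^{-1}\En_{K'}(C\eps)-1\le U_\eps(T)\le C\,\En_K(\eps/C).
\label{eq:twosided}
\end{equation}
Here and below $C$ is a positive constant that may depend on the model and change
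from line to line, and $\asymp$ means equality up to such factors. Let
$\mathcal Q_n$ be the family of half-open dyadic intervals of length $2^{-n}$.

Suppose first that the price is only pushed upwards, so that $h$ is convex and
$\nu:=h''$ is a positive measure. Assume that $\nu$ is non-zero with compact
support. Its $L^q$-spectrum is
\[
\tau(q):=\liminf_{n\to\infty}
\frac{\log\sum_{Q\in\mathcal Q_n}\nu(Q)^q}{\log2^{-n}},\qquad q>1 .
\]
It is non-decreasing and concave, with $0\le\tau(q)\le q-1$. So
\begin{equation}
\tau(2+\chi)=1-\chi
\label{eq:chi}
\end{equation}
has exactly one root $\chi\in[0,1]$. An equation of the same kind determines the
spectral dimension of Kre\u{\i}n--Feller operators \cite{KN22}, and the counting
argument below is similar in spirit.

\begin{corollary}[fractal supports]
\label{cor:fractal}
Let $h$ be convex, and let $\nu=h''$ be non-zero with compact support in the
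interior of $K$. Then
\[
\limsup_{\eps\downarrow0}\frac{\log(1+U_\eps(T))}{\log(1/\eps)}=\chi .
\]
Suppose in addition that $\nu$ is Ahlfors regular of dimension $D\in(0,1)$, that
is, $\nu([y-r,y+r])\asymp r^D$ for $y$ in its support and $0<r\le1$. Then
$U_\eps(T)\asymp\eps^{-(1-D)/(1+D)}$ as $\eps\downarrow0$.
\end{corollary}

\begin{proof}
Choose $K'$ with the support of $\nu$ in its interior. By \eqref{eq:twosided} it
is enough to estimate $\En_K$ from above and $\En_{K'}$ from below. On $K$ we have
$h'\asymp1$, so $\beta_J^2/|J|\asymp\Delta_J^2/|J|^3$. Also
$\Delta_J=\int(r-|y'-y|)^+\,\nu(dy')$ for $J=[y-r,y+r]$. Thus
$\Delta_J\le|J|\,\nu(J)$, and $\Delta_{3Q}\ge|Q|\,\nu(Q)$ for the concentric
triple $3Q$ of an interval $Q$.

Let $x>\chi$. If $\Delta_J\ge\delta$, then
$\beta_J^2/|J|\le C\delta^{-x}\nu(J)^{2+x}|J|^{x-1}$. An interval with
$2^{-n-1}\le|J|<2^{-n}$ meets at most two members of $\mathcal Q_n$. Each member
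meets at most four such intervals from a non-overlapping family. Hence
\[
\En_K(\delta)\le C\delta^{-x}\sum_{n\ge n_0}2^{n(1-x)}
\sum_{Q\in\mathcal Q_n}\nu(Q)^{2+x},
\]
with $n_0$ determined by $|K|$. The series converges because $\tau(2+x)>1-x$. So
the upper limit is at most $\chi$.

Suppose it were smaller. Then $\En_{K'}(\delta)\le C\delta^{-x'}$ for
$\delta\le1$, with some $0\le x'<\chi$. Fix $x\in(x',\chi)$. For large $n$ the
triples of those $Q\in\mathcal Q_n$ with $\nu(Q)>0$ lie in $K'$, and they form
three non-overlapping families. So the $Q$ with $2^{-j}\le|Q|\nu(Q)<2^{1-j}$
satisfy $\sum\nu(Q)^2/|Q|\le C2^{jx'}$. Multiplying each term by
$(|Q|\nu(Q))^x$ and summing over $j\ge0$ gives
$2^{n(1-x)}\sum_Q\nu(Q)^{2+x}\le C$ for all large $n$. Thus $\tau(2+x)\ge1-x$,
which contradicts $x<\chi$.

In the Ahlfors regular case, $\Delta_J\ge\delta$ forces $|J|^{1+D}\ge\delta/C$.
Then
\[
\beta_J^2/|J|\le C\nu(J)|J|^{D-1}\le C\nu(J)\,\delta^{-(1-D)/(1+D)},
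\]
and summing gives the upper bound. For the lower bound, centre intervals of radius
$r$ at the points of a maximal $2r$-separated subset of the support. There are at
least $r^{-D}/C$ of them, and each has $\Delta_J\ge r^{1+D}/C$. Hence
$\En_{K'}(r^{1+D}/C)\ge r^{D-1}/C$ for all small $r$.
\end{proof}

For example, if $\nu$ is the binomial measure with weights $a$ and $1-a$, then
\eqref{eq:chi} reads $a^{2+\chi}+(1-a)^{2+\chi}=2^{\chi-1}$.

Our last example has pushes of both signs at every scale. Let $\omega$ be a path
of a two-sided Brownian motion, fixed and known to the investor, and let the scale
function $h^{-1}$ have derivative $e^{\omega}$. This is the scale of the diffusion
of Brox~\cite{Brox86}, and Hypothesis~\ref{hyp:dc} fails for it. We keep the price
interval $h(K)$ fixed as $\omega$ varies.

\begin{corollary}[random supports]
\label{cor:brox}
For almost every $\omega$, $U_\eps(T)\asymp\eps^{-2/3}$ as $\eps\downarrow0$, with
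constants depending on $\omega$.
\end{corollary}

\begin{proof}
Fix a compact price interval $h(K')$ inside $h(K)$. Again $h'\asymp1$ on $K$, and
$|\Delta_J|\le C|J|\osc_{h(J)}\omega$, where $\osc$ denotes oscillation. The
rescaled increments of $\omega$ on the members of $\mathcal Q_n$ are independent,
with a law that does not depend on $n$. By Chebyshev's inequality and the
Borel--Cantelli lemma, almost surely
\[
\sum_{Q\in\mathcal Q_n,\ Q\cap h(K)\ne\emptyset}(\osc_Q\omega)^q\le C\,2^{n(1-q/2)}
\qquad(q=2,4)
\]
for all $n\ge n_0$, with $n_0$ determined by $|h(K)|$. If $|\Delta_J|\ge\delta$,
then $\beta_J^2/|J|$ is at most $C\Delta_J^2/|J|^3$ and at most
$C\delta^{-2}\Delta_J^4/|J|^3$. By the covering argument of the previous proof,
the intervals with $2^{-n-1}\le|h(J)|<2^{-n}$ therefore contribute at most
$C\min(2^n,\delta^{-2}4^{-n})$. Summing over $n$ gives
$\En_K(\delta)\le C\delta^{-2/3}$.

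Call $Q=[a,a+l)\in\mathcal Q_n$ \emph{good} if $\omega-\omega(a)\le\sqrt l$ on its
first third and $\omega-\omega(a)\ge2\sqrt l$ on its last third. These events are
independent, with a fixed positive probability. So almost surely, for all large
$n$, at least $1/(Cl)$ good intervals lie in $h(K')$. If $Q$ is good, then
$h^{-1}(Q)$ contains two intervals of length $\asymp l$ on which the mean slopes
of $h$ differ by at least $\sqrt l/C$. Hence $h$ deviates from its chord over
$h^{-1}(\overline Q)$ by at least $l^{3/2}/C$. By \eqref{eq:whitney} that interval
contains some $J$ with $|\Delta_J|\ge l^{3/2}/C$, and then
$\beta_J^2/|J|\ge1/C$. Thus $\En_{K'}(l^{3/2}/C)\ge1/(Cl)$ for all small dyadic
$l$. Since $\En_{K'}$ is monotone, \eqref{eq:twosided} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:disc}

To a logarithmic investor facing a small spread, a level of skewness $\beta$ is
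worth, at leading order, $c(|\beta|)$ times its local time divided by the spread.
On confined horizons these amounts add up over the levels, and no other part of the
drift of a semimartingale diffusion is worth as much in order of magnitude
(Theorem~\ref{thm:main}). Since $c(\beta)\sim\beta^3/12$, weak levels are worth far
less than the size of their push suggests. For an arbitrary scale function,
effective supports and resistances account for the value up to constant factors in
the value and in the spread (Theorem~\ref{thm:packing}).

\paragraph{Open directions.}
\begin{enumerate}
\item[(i)] Constants without atoms. Section~\ref{sec:fractal} gives orders of
  magnitude only. We do not know whether $\eps^{2/3}U_\eps(T)$ converges in a
  Brownian potential.
\item[(ii)] Other preferences. Power utility and a non-zero interest rate are not
  covered, nor is the discounted one-share switching problem posed in
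  \cite{MaedaEntry}.
\item[(iii)] Unknown levels. The ladder works on the scale of the spread, so it
  needs the level to that accuracy. It is open how much of $\Phi_T$ can be
  collected when the levels must be estimated from the path.
\end{enumerate}

\end{document}
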